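# Depth-Trim: Exact Layer Collapse at Global Minimizers of L1-Regularized ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_1$ penalty on the weights is the simplest way to prune a deep network. Sparsity guarantees for it are usually proved layer by layer, so the resulting budget is proportional to the depth. We show that the penalty also prunes the layers themselves.

Consider fully connected ReLU networks with unpenalized biases, trained with the hinge or maximum-margin loss on $N$ points of $[0,1]^d$. Suppose that differently labelled points are at least $\delta$ apart and that the hidden widths are at least $M=8N^6/\delta$. We prove:

(a) At every global minimizer, at most $\exp(O(\sqrt{\log M}))$ hidden layers have more than one active neuron. The bound does not depend on the depth, the dimension, the number of classes or the strength of the regularization. It is $N^{o(1)}$ when $1/\delta$ is polynomial in $N$.

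(b) For the hinge loss, at large depth and small regularization, some data sets force $\Omega(\log M/\log\log M)$ such layers.

The upper bound also holds for the logistic and cross-entropy losses, with one more logarithmic factor in $M$ that involves the regularization strength and the number of classes.

## 1 Introduction

Connection pruning removes most of the weights of a trained network at little cost in accuracy (Han et al., 2015). A theory of pruning should say how much of a network a given method leaves. For $\ell_1$ regularization, the Deep-Trim paper (Anonymous) gives an answer in terms of the data. Under a general-position assumption, a stationary point of the layerwise objective that lies on one linear piece has at most $Nk_{\mathcal S}$ non-zero weights in that layer. Here $k_{\mathcal S}$ is the average number of support labels per sample. For $J$ layers this gives the budget $J\cdot Nk_{\mathcal S}$: the width has disappeared, but the depth has not.

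The same is true of representer theorems for deep networks, which bound each width in terms of $N$ at a fixed depth (Jacot et al., 2022; Ongie and Parhi, 2026). Exact sparsest-network guarantees are known for one hidden layer (Nakhleh and Nowak, 2025). Work on depth itself has given approximate statements. Golowich et al. (2018) show that, when a product of Schatten norms is controlled, one of the first $r$ layers can be made rank one with an error that decays polynomially in $r$. Timor et al. (2023) and Jacot (2023) show that very deep networks of minimal $\ell_2$ norm have nearly low-rank layers. Hebiri and Lederer (2020) remove layers with a specially designed penalty, and Liao et al. (2024) observe that unstructured pruning can make layers linear. These works do not bound how many layers the ordinary $\ell_1$ penalty leaves with more than one neuron.

We give such a bound for global minimizers of sufficiently wide, fully connected ReLU classifiers with unpenalized biases, on separated data. There are two findings.

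(a) However deep the architecture, all but $\exp(O(\sqrt{\log M}))$ hidden layers are pruned *exactly* to one neuron. For margin losses, $M$ is polynomial in the sample size and the inverse class separation (Theorem 1). Depth then enters the weight count additively, and the best $\ell_1$ margin over all depths is already available at bounded depth (Corollaries 1 and 2).

(b) The number of surviving layers is not bounded by a constant, and the dependence on the separation cannot be dropped (Theorem 3).

A short argument, in the spirit of Golowich et al. and Timor et al., shows that most layers have one dominant neuron. Combined with a lower bound on the size of non-zero weights, in the spirit of Chen et al. (2010), it leaves $O(M\log M)$ layers. The main work is to go below every power of $M$. We show that small computations performed in series can be performed in parallel at strictly smaller $\ell_1$ cost. The saving is only of second order, so the rewriting must lose nothing at first order and almost nothing at second order.

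## 2 Problem Formulation

A network $\theta$ of depth $J$ computes
$$h^{(0)}=x,\qquad h^{(j)}=[W^{(j)}h^{(j-1)}+b^{(j)}]_+\quad(1\le j<J),\qquad f_\theta(x)=W^{(J)}h^{(J-1)}+b^{(J)}\in\mathbb R^K .$$
The sample has $N$ inputs in $[0,1]^d$ and at least two distinct labels. Inputs with different labels are at $\ell_\infty$ distance at least $\delta\in(0,1]$. We study the joint objective
$$L(\theta)+\lambda\sum_{j=1}^J\|W^{(j)}\|_1, \tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm and $L$ is the sum over the sample of one of the following losses.

**Binary Classification.** Here $K=1$ and $y=\pm1$. We use the hinge loss $[1-yf]_+$ or the logistic loss $\log(1+e^{-yf})$.

**Multiclass Classification.** We use the maximum-margin loss $\max_{k\ne y}[1+f_k-f_y]_+$ or the cross-entropy loss $\log\sum_k e^{f_k-f_y}$.

We call the hinge and maximum-margin losses *margin losses*.

**Definition 1 (Wide Layers).** *A hidden neuron is* active *if it has a non-zero incoming or outgoing weight. A hidden layer is* wide *if it has at least two active neurons, and a* wire *if it has exactly one.*

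**Product Form.** Let $P(\theta)=\prod_j\|W^{(j)}\|_1$ be the *cost* of $\theta$. Layers can be rescaled without changing $f_\theta$. By the AM–GM inequality, a minimizer of (1) therefore minimizes
$$\Phi(\theta)=L(\theta)+\lambda JP(\theta)^{1/J}$$
over the same architecture (cf. Neyshabur et al., 2015).

If $P=P(\theta)>0$, then $f_\theta$ is $P$ times the output of a *normalized* network, in which every matrix has norm one. The *in-mass* $p$ and *out-mass* $p'$ of a neuron are the $\ell_1$ norms of its incoming and outgoing weights in that network. The *side mass* $s_j$ of hidden layer $j$ is one minus its largest in-mass. Induction over the layers gives
$$\|f_\theta(x)-f_\theta(x')\|_\infty\le P\,\|x-x'\|_\infty\prod_j(1-s_j). \tag{2}$$

Fix a non-empty compact set $X\subset[0,1]^d$, usually the sample inputs, and put $\operatorname{dist}(\theta,\theta')=\max_{x\in X}\|f_\theta(x)-f_{\theta'}(x)\|_\infty$. To *delete* a neuron, freeze it at its value at one point of $X$ and absorb that constant in the next bias. The resulting network $\theta'$ satisfies
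$$P(\theta')=(1-p)(1-p')P,\qquad \operatorname{dist}(\theta,\theta')\le pp'P. \tag{3}$$
With a large bias, a ReLU neuron acts linearly on a bounded set, so we may use linear neurons freely. In particular, extra wires can be inserted next to a wire at no cost.

**Definition 2 (Stability).** *A network $\theta$ with $P(\theta)>0$ is $M$*-stable *on $X$ if*
$$P(\theta)\le P(\theta')+M\operatorname{dist}(\theta,\theta')$$
*for every network $\theta'$ of the same depth and any widths.*

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

## 3 Depth-Trim: Theory

Write $D(M)=\exp(C_0\sqrt{\log M})$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Depth-Trim with $\ell_1$ Penalty).** *Let $J\ge3$ and $\lambda>0$. For a margin loss, let $M=8N^6/\delta$. For the logistic or cross-entropy loss, let $M=24BN^6/\delta$ with $B=\max\{1,\log(NK/\lambda)\}$. Suppose that every hidden layer has width at least $M$. Then every global minimizer of (1) has at most $D(M)$ wide layers, and at most $M$ active neurons in each.*

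We deduce this from a statement that involves no loss, proved in Section 4.

**Theorem 2 (Stable Networks).** *For $M\ge2$, a network that is $M$-stable on a compact set $X\subset[0,1]^d$ has at most $D(M)$ wide layers.*

The following lemma is used in both proofs.

**Lemma 1.** *In an $M$-stable network, each neuron has equal in-mass and out-mass, each active neuron has mass at least $1/M$, and $\sum_js_j\le\log M$. In particular, a wide layer has $s_j\ge1/M$.*

*Proof.* Multiply the incoming weights and bias of a neuron by $c>0$, and divide its outgoing weights by $c$. This preserves the function and multiplies $P$ by $(1+(c-1)p)(1+(c^{-1}-1)p')$. That factor must be minimal at $c=1$, so $p=p'$.

Stability and (3) give $p\le 2p-p^2\le Mp^2$, so $p=0$ or $p\ge1/M$. Comparing with a constant network and using (2) gives $\prod_j(1-s_j)\ge1/M$. ∎

*Proof of Theorem 1.* Put $P_0=M/4$. We first construct a cheap interpolating network.

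For each pair of inputs with different labels, choose a coordinate in which they differ by at least $\delta$. Draw $w$ with independent uniform $[-1,1]$ entries on the chosen coordinates and zeros elsewhere. A given pair has $|w\cdot(x-x')|<\delta/N^2$ with probability at most $N^{-2}$. There are fewer than $N^2/2$ pairs, so some $w$ with $\|w\|_1\le N^2/2$ separates all of them by at least $\delta/N^2$.

Carry $w\cdot x$ along wires. In the last hidden layer, interpolate the labels ($\pm1$ or one-hot) piecewise linearly, using at most $N$ neurons with unit incoming weights. Each change of slope has $\ell_1$ norm at most $4N^2/\delta$. This network has zero margin loss and cost at most $2N^6/\delta$. After multiplying its output by $B$, its logistic or cross-entropy loss is at most $\lambda$. Since $1+JP^{1/J}\le J(eP)^{1/J}$ for $P\ge1$, in all cases
$$\min\Phi\le\lambda JP_0^{1/J}.$$

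Now let $\theta$ be any network with $\Phi(\theta)\le\lambda JP_0^{1/J}$ and $P=P(\theta)>0$. Then $\omega=P_0/P\ge1$, and
$$L(\theta)\le\lambda J(P_0^{1/J}-P^{1/J})\le\lambda P^{1/J}\omega^{1/J}\log\omega .$$
Suppose that $P(\theta')+M\varepsilon\le P$, where $\varepsilon=\operatorname{dist}(\theta,\theta')$. Then $\varepsilon\le1/4$.

For a margin loss, let $\theta''$ be $\theta'$ with its output multiplied by $(1-2\varepsilon)^{-1}\le1+4\varepsilon$. Margins in $\theta'$ are smaller than in $\theta$ by at most $2\varepsilon$, so $L(\theta'')\le(1+4\varepsilon)L(\theta)$. For the other two losses, take $\theta''=\theta'$; then $L(\theta'')\le e^{2\varepsilon}L(\theta)\le(1+4\varepsilon)L(\theta)$. Using concavity of $P^{1/J}$ and $\omega^{1/J}\log\omega+1\le\omega$, we obtain
$$\Phi(\theta'')-\Phi(\theta)\le\lambda P^{1/J-1}\big(P(\theta')+M\varepsilon-P\big). \tag{4}$$

Let $\theta^*$ minimize (1). If $P(\theta^*)=0$, all its weights vanish and there is nothing to prove. Otherwise, suppose that $\theta^*$ is not $M$-stable. By (4), some network, possibly too wide for the architecture, has strictly smaller $\Phi$.

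Any layer with more than $M$ neurons has one of in-mass below $1/M$. By (3) and (4), deleting it and rescaling the output does not increase $\Phi$. Repeated deletion yields a constant network or one of widths at most $M$. Either fits the architecture, contradicting optimality.

So $\theta^*$ is $M$-stable, and Theorem 2 and Lemma 1 apply. ∎

**Corollary 1 (Additive Dependence on Depth).** *In the setting of Theorem 1, if (1) has a global minimizer, it has one with at most $J+N(K+1+3M\log M)$ non-zero weights.*

*Proof.* By Lemma 1, there are at most $M\log M$ wide layers, containing at most $2M\log M$ active neurons. Consider the rows of these neurons, the rows of wires that follow the input or a wide layer, and the $K$ output rows.

Replace each by a basic solution of the linear program that minimizes its $\ell_1$ norm, within its support, subject to the same $N$ pre-activations. The network remains a minimizer, and each such row has at most $N$ non-zeros. Every other non-zero row has exactly one. ∎

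**Corollary 2 (Depth-Trim without Extra Cost).** *Let $\theta$ be a network of any depth.*

*(a) For every $M\ge2$ and compact $X\subset[0,1]^d$, there is a network $\theta'$ of depth at most $3D(M)+3$ and width at most $M$ such that $P(\theta')+M\operatorname{dist}(\theta,\theta')\le P(\theta)$.*

*(b) If $\theta$ has zero margin loss on the sample, so does some network of depth at most $3D(8N^6/\delta)+3$ and no larger cost.*

*Proof.* (a) Minimize $P(\theta')+M\operatorname{dist}(\theta,\theta')$ over networks of the same depth as $\theta$. By (3), widths at most $M$ suffice. We may equalize the layer norms. We may also shift biases so that no hidden pre-activation is strictly positive, or strictly negative, on all of $X$. The parameters are then bounded on sublevel sets, so a minimizer exists. It is constant or, by the triangle inequality, $M$-stable.

A stretch of consecutive wires clips a scalar to an interval and then applies an affine map. Two wires do the same at the same cost. Shortening every such stretch gives the depth bound.

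(b) Let $P_0=2N^6/\delta$. If $P(\theta)>P_0$, use the interpolating network above with $J=3$. Otherwise apply (a) with $M=4P_0$, and multiply the output by $1+4\operatorname{dist}(\theta,\theta')$. ∎

Global optimality cannot be replaced by stationarity. Take $x=0,1$ with labels $-1,+1$, the hinge loss and $\lambda\le1$. Two parallel chains of unit weights, with all neurons switched on, compute $2x-1$. This network is stationary, with multiplier $\lambda$ on each sample, and all its hidden layers are wide.

## 4 Depth-Trim: Rewriting Operations

We prove Theorem 2 using three operations: *unclipping*, *cutting* and *flattening*. Stability persists when $M$ increases, so we may assume that $M$ is large. Set
$$r=\sqrt{\log M},\qquad \rho=e^{-r},\qquad \nu=M^{-4},\qquad n_0=\lceil6r\rceil .$$
Then $(4\rho)^{n_0}\le\rho\nu$.

**Quiet Runs.** Discard inactive neurons. In each hidden layer, call a neuron of largest mass the *main* neuron and the others *side* neurons. A *quiet run* is an interval of hidden layers with $\sum s_j\le\rho/4$. By Lemma 1, after setting aside the $O(\rho^{-1}\log M)$ layers with $s_j>\rho/8$, the rest can be divided into $O(\rho^{-1}\log M)$ quiet runs.

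Within a run, the normalized main-to-main weight has absolute value at least $1-s_{j-1}-s_j$. Rescale whole layers to make it $\pm1$, and absorb signs and shifts into the main coordinate $t_j$. With $z_j$ the vector of side activations, *step* $j$ becomes
$$\tilde t_j=t_{j-1}+u^{(j)}\!\cdot z_{j-1},\qquad t_j=\pi_j(\tilde t_j),\qquad z_j=[v^{(j)}t_{j-1}+S^{(j)}z_{j-1}+\beta^{(j)}]_+ , \tag{5}$$
where $\pi_j$ is the projection onto a half-line.

Let $U_j,V_j,Z_j$ be the $\ell_1$ norms of $u^{(j)},v^{(j)},S^{(j)}$. The step has cost $1+e_j$, where $e_j=U_j+V_j+Z_j$ is its *excess*. We have
$$s_j\le V_j+Z_j,\qquad s_{j-1}\le U_j+Z_j,\qquad e_j\le2(s_{j-1}+s_j). \tag{6}$$
So a quiet run has total excess at most $\rho$.

We measure states $(t_j,z_j)$ in the sup norm, written $\|\cdot\|$. Step $j$ is $(1+e_j)$-Lipschitz, and its $z$ component is $e_j$-Lipschitz. At each layer of a quiet run, the states of $X$ have diameter at most $2$, and moving a state by $\eta$ moves the output by at most $\eta P$. These facts remain true when some $\pi_j$ are replaced by the identity. A run is *linear* if all its $\pi_j$ are the identity.

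### 4.1 Unclipping

The projections $\pi_j$ provide nonlinearity at no cost, which prevents us from merging layers. However, a projection can erase most of the effect of earlier ones. We find a long sub-run whose projections are almost entirely erased.

**Lemma 2 (Unclipping).** *A quiet run with $n\ge e^{Cr}$ wide layers has a sub-run, with at least $ne^{-Cr}$ wide layers, that can be made linear while moving the outputs on $X$ by at most $6\nu P$.*

*Proof.* Call a step *lower* if $\pi_j$ raises values to a threshold, and *upper* if it lowers them. Let $c_j$ be the largest distance by which $\pi_j$ moves a point of $X$.

After adjusting biases, we may assume that $\pi_j$ fixes at least one point of $X$. It then shrinks the range of the main coordinate by exactly $c_j$, while the rest of the step enlarges that range by at most $2e_j$. Hence $\sum c_j\le3$. For an interval $I$ of steps, put
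$$\Gamma(I)=\nu+\sum_{j\in I}c_j\le4 .$$

*A cone estimate.* Let $\Delta$ denote the difference between the trajectories of two points of $X$. After the first $n_0$ steps of $I$,
$$\|\Delta z_j\|\le2\rho\big(|\Delta t_j|+\Gamma(I)\big). \tag{7}$$
To see this, let $I$ start from layer $a$. Put $T_j=|\Delta t_j|+\sum_{a<i\le j}c_i$ and $\zeta_j=2(4\rho)^{j-a}$. We show by induction that $\|\Delta z_j\|\le2\rho T_j+\zeta_j$, which holds at $j=a$.

We have $T_{j-1}\le T_j+\rho\|\Delta z_{j-1}\|$, so the induction hypothesis gives $\|\Delta z_{j-1}\|\le4\rho T_j+2\zeta_{j-1}$. Therefore
$$\|\Delta z_j\|\le\rho\big(T_j+2\|\Delta z_{j-1}\|\big)\le2\rho T_j+\zeta_j .$$
The choice of $n_0$ now gives (7).

*Heights.* Write $\Gamma=\Gamma(I)$. Consider a trajectory of (5) that stays within $\rho\Gamma$ of the trajectory of a point of $X$. Its *heights* are
$$H_j=[t_j-\min_Xt_j]_+,\qquad \tilde H_j=[\tilde t_j-\min_X\tilde t_j]_+ .$$
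By (7), its difference from any point of $X$ satisfies $\|\Delta z\|\le2\rho|\Delta t|+4\rho\Gamma$. Thus $\Delta\tilde t_j\le\Delta t_{j-1}+e_j(2\rho|\Delta t_{j-1}|+4\rho\Gamma)$, and the right side increases with $\Delta t_{j-1}$. So after the first $n_0$ steps of $I$, and as long as $H_{j-1}\le\Gamma$,
$$\tilde H_j\le H_{j-1}+6\rho e_j\Gamma,\qquad H_j\le\tilde H_j,\qquad H_j=[\tilde H_j-c_j]_+\ \text{ at lower steps}. \tag{8}$$

*Choosing the sub-run.* Start with $I$ equal to the whole run. Split $I$ into an earlier part $I^-$ and a later part $I^+$, whose numbers of wide layers differ by at most one.

- If $\sum_{j\in I^+}c_j\le\sqrt\rho\,\Gamma(I)$, move to $I^+$.
- Otherwise move to $I^-$. Mark $I$ as lower or upper, choosing a type whose steps in $I^+$ have $\sum c_j>\sqrt\rho\,\Gamma(I)/2$.

Make $2q$ moves, where $q=\lceil9r\rceil$, ending at $I_*$. If $R$ moves were of the first kind, then $\Gamma(I_*)\le4\rho^{R/2}+2\nu$. For one of the two types, the number $R'$ of marks satisfies $R+R'\ge q$. By symmetry, assume it is the lower type.

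Discard the first $n_0$ steps of $I_*$. Divide the rest into $\lceil4/\rho\rceil$ parts with nearly equal numbers of wide layers. Choose a part $I_0$ with $\sum_{j\in I_0}c_j\le\rho\Gamma(I_*)/4$, and replace the lower projections in $I_0$ by the identity.

*The error.* Only points moved by a lower projection in $I_0$ are affected. Fix such a point. Throughout the run, its old and new trajectories differ by at most $2\sum_{j\in I_0}c_j\le\rho\Gamma(I_*)$. After $I_0$, both follow the original steps.

Let $I$ be marked lower, and write $\Gamma=\Gamma(I)\ge\Gamma(I_*)$. The old trajectory has height zero at some step of $I_0$. By (8), its height is at most $6\rho^2\Gamma$ for the rest of $I$. So both trajectories enter $I^+$ with height at most $2\rho\Gamma$.

We claim that some lower step of $I^+$ sends both trajectories to its threshold. If not, the larger of their heights drops by the full $c_j$ at every lower step. By (8), it then ends below
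$$2\rho\Gamma+6\rho^2\Gamma-\sqrt\rho\,\Gamma/2<0,$$
which is impossible.

At that step the main coordinates become equal, so the distance between the trajectories is multiplied by at most $\rho$. The parts $I^+$ of the marked intervals are disjoint and all follow $I_0$. The distance at the end of the run is therefore at most
$$\Gamma(I_*)\rho^{R'}\le4\rho^{q/2}+2\nu\le3\nu .$$

Finally, repeat the argument inside $I_0$ in the modified network. Only upper marks can occur, so this removes the upper projections from a sub-run of $I_0$. Each round retains an $e^{-O(r)}$ fraction of the wide layers. ∎

### 4.2 The Invariant Curve and Cutting

Consider a linear run with layers numbered from $0$ and total excess $E$ below a small absolute constant. Put $e_0=0$. Its states approach the graph of a function $z=\varphi^{(j)}(t)$, which we build by the classical graph transform (Hirsch et al., 1977). Start from a constant $\varphi^{(0)}$, and set
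$$g^{(j)}(t)=t+u^{(j)}\!\cdot\varphi^{(j-1)}(t),\qquad \psi^{(j)}(t)=v^{(j)}t+S^{(j)}\varphi^{(j-1)}(t)+\beta^{(j)},$$
$$\varphi^{(j)}=[\psi^{(j)}]_+\circ(g^{(j)})^{-1}.$$
Step $j$ maps the graph of $\varphi^{(j-1)}$ onto the graph of $\varphi^{(j)}$.

For a side neuron $k$ of layer $j$, we use the following notation.

- $\psi_k$ and $\varphi_k$ are its components of $\psi^{(j)}$ and $\varphi^{(j)}$.
- $v_k$ is its weight from the previous main neuron, and $u_k$ its weight to the next one.
- $\sigma_k$ and $\sigma'_k$ are the $\ell_1$ norms of its weights from and to side neurons.
- $\mathrm{in}_k=|v_k|+\sigma_k$ and $\mathrm{out}_k=|u_k|+\sigma'_k$.

Call $k$ *monotone* if $|v_k|>4E\sigma_k$.

We perturb the side biases one at a time, by arbitrarily small amounts. Each has only finitely many values to avoid. We may thus assume that all zeros of each $\psi_k$ are simple and away from breakpoints, and that no two neurons switch at the same point of the curve.

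For a continuous piecewise linear function $f$, and for each $k$, define
$$\kappa(f)=\sum_{\text{kinks}}\sqrt{|\text{jump of }f'|},\qquad \chi_k=\sum_{\psi_k(\tau)=0}\sqrt{|\psi_k'(\tau)|}.$$
The quantity $\kappa$ is the $\ell_1$ counterpart of the total variation of $f'$, which governs weight decay (Savarese et al., 2019).

**Lemma 3.** *For each side neuron $k$ of layer $j$:*

*(a) $|\varphi_k'|\le2\,\mathrm{in}_k$, $\ |\psi_k'-v_k|\le2E\sigma_k$, and $|(g^{(j)})'-1|\le2e_je_{j-1}$. Along any trajectory, each step multiplies $\|z-\varphi(t)\|$ by at most $2E$.*

*(b) $\kappa(g^{(j)})\le C\sqrt{e_je_{j-1}}$ and $\kappa(\psi_k)\le C\sqrt{\sigma_ke_{j-1}}$.*

*(c) $\chi_k^2\le|v_k|+CE\sigma_k$.*

*Proof.* The derivative bounds follow by induction, which also shows that $g^{(j)}$ is invertible. A deviation $\eta$ from the graph changes $t_j$ and $z_j$ by at most $e_j\eta$ each. The new deviation is therefore at most $e_j(1+2e_j)\eta$. This proves (a).

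The slopes of $\psi_k$ at consecutive zeros have opposite signs. So each of them is at most the sum of the absolute jumps of $\psi_k'$ between those zeros. This gives
$$\chi_k\le\sqrt{\operatorname{Lip}\psi_k}+\kappa(\psi_k). \tag{9}$$
At corresponding points, $\varphi_k'=([\psi_k]_+)'/(g^{(j)})'$. Treating the zeros of $\psi_k$ separately from the other kinks gives
$$\kappa(\varphi_k)\le(1+Ce_je_{j-1})\chi_k+2\kappa(\psi_k)+2\sqrt{\mathrm{in}_k}\,\kappa(g^{(j)}). \tag{10}$$

Let $Q_j^2=\sum_k\kappa(\varphi_k)^2$, summed over layer $j$. Subadditivity of the square root and Cauchy–Schwarz give $\kappa(\psi_k)\le\sqrt{\sigma_k}\,Q_{j-1}$ and $\kappa(g^{(j)})\le\sqrt{e_j}\,Q_{j-1}$. With (9) and (10), we get $Q_j\le C\sqrt{e_j}(1+Q_{j-1})$. Since $Q_0=0$ and $E$ is small, induction gives $Q_j\le2C\sqrt{e_j}\le1$. This proves (b).

If $k$ is monotone, $\psi_k$ has exactly one zero, and (c) follows from (a). Otherwise $\operatorname{Lip}\psi_k\le6E\sigma_k$, and (c) follows from (9) and (b). ∎

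Now let the run be quiet as well as linear, and take $\varphi^{(0)}$ to be the side state of a point of $X$. By Lemma 3(a), for $m\ge n_0$, replacing $z_m$ by $\varphi^{(m)}(t_m)$ moves each state of $X$ by at most $\nu$. The next lemma implements this replacement.

**Lemma 4 (Cutting).** *Put $\hat e_m=e_{m-1}+e_m+e_{m+1}$. Steps $m$ and $m+1$, with $z_m$ replaced by $\varphi^{(m)}(t_m)$, can be implemented by three linear steps of the form (5), the first of which ends in a wire. Their total excess is at most $e_m+e_{m+1}+C\hat e_m^2$. In particular, $\log P$ rises by at most $C\hat e_m^2$.*

*Proof.* Write $\hat e=\hat e_m$. For each side neuron $k$ of layer $m$, expand
$$\varphi_k(t)=\text{const}+\sum_ia_{ki}[\pm(t-\tau_{ki})]_+ .$$
If $k$ is monotone, $\varphi_k$ vanishes on a half-line, and one term per kink suffices. Otherwise there may also be a linear term, of slope at most $12\rho\sigma_k$, which takes two more terms. By (10) and Lemma 3, $\kappa_k=\sum_i\sqrt{|a_{ki}|}$ satisfies
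$$\kappa_k\le(1+C\hat e^2)\sqrt{|v_k|+C\rho\sigma_k}+C\sqrt{\sigma_k\hat e}+C\hat e\sqrt{\mathrm{in}_k}.$$
Apply AM–GM to each term, using $2C\sqrt{\sigma_k\hat e\,\mathrm{out}_k}\le\sigma_k/2+2C^2\hat e\,\mathrm{out}_k$ for the middle one. Since $\rho$ is small, we obtain
$$2\sqrt{\mathrm{out}_k}\,\kappa_k\le(1+C\hat e)(\mathrm{in}_k+\mathrm{out}_k).$$

Keep only the main neuron in layer $m$. Insert after it a layer that copies $t_m$ and has one side neuron for each term above. That neuron reads only $t_m$, and writes through a multiple of the outgoing weights of $k$. Scale it so that its incoming and outgoing norms both equal $\sqrt{|a_{ki}|\,\mathrm{out}_k}$. Constants are absorbed in biases.

With $A=\sum_k\sqrt{\mathrm{out}_k}\,\kappa_k$, the three steps have excesses $U_m$, $A$ and $V_{m+1}+A$. Moreover,
$$2A\le V_m+Z_m+U_{m+1}+Z_{m+1}+C\hat e^2 .$$
The statement about $\log P$ follows from $e-e^2/2\le\log(1+e)\le e$. ∎

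### 4.3 Flattening

**Lemma 5 (Flattening).** *Consider a linear run with steps $1,\dots,n$ that begins and ends in a wire. Suppose its total excess $E$ is below a small absolute constant. On a bounded set, and up to arbitrarily small error, the map $F:t_0\mapsto t_n$ is computed by a network with one hidden layer and cost at most*
$$\prod_{j=1}^n(1+e_j)-\sum_{1\le i<j<n}(V_i+Z_i)(U_{j+1}+Z_{j+1})+CE^3 .$$

*Proof.* All trajectories lie on the invariant curve, and $dt_j/dt_0=1+O(E^2)$. Every kink of $F$ comes from the switch of a single side neuron $k$, at a zero $\tau$ of $\psi_k$. The jump of $F'$ there is
$$\big(1+O(E^2)\big)\,|\psi_k'(\tau)|\,\Lambda_k, \tag{11}$$
where $\Lambda_k$ is the derivative of $t_n$ with respect to the activation of $k$.

Backward induction shows that derivatives of $t_n$ with respect to main coordinates are $1+O(E^2)$, and those with respect to side coordinates are at most $2E$ in absolute value. Hence
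$$\Lambda_k=u_k\big(1+O(E^2)\big)+O(E\sigma_k').$$
Put $\bar U_j=U_j+CEZ_j$, $\ \bar V_j=V_j+CEZ_j$ and $A_j=(\bar V_j\bar U_{j+1})^{1/2}$. Lemma 3(c) and Cauchy–Schwarz within each layer give
$$\kappa(F)\le(1+CE^2)\sum_jA_j .$$

Write $F(t)=\text{const}+\alpha t+\sum_ia_i[\epsilon_i(t-\tau_i)]_+$, where the $a_i$ are the jumps of $F'$. Choose $\epsilon_i=-1$ exactly for the kinks of monotone neurons with $v_k<0$, and call this set of neurons $\mathcal L$. Then $\alpha=F'(-\infty)+\sum_{\epsilon_i=-1}a_i$.

Near $-\infty$, the monotone neurons that are switched on are precisely those in $\mathcal L$. Non-monotone neurons have slope $O(E\sigma_k)$. By Lemma 3(a) and (11),
$$F'(-\infty)=1-\sum_{k\in\mathcal L}u_k|v_k|+O(E^3),\qquad \sum_{\epsilon_i=-1}a_i=\sum_{k\in\mathcal L}u_k|v_k|+O(E^3).$$
The second-order terms cancel, so $\alpha=1+O(E^3)$.

Implement the linear term and each kink by one neuron, with incoming and outgoing weights of equal size. The cost is
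$$\big(\sqrt\alpha+\kappa(F)\big)^2\le\Big(1+\sum_jA_j\Big)^2+CE^3 .$$

It remains to compare this with the original cost. Let $Z=\sum_jZ_j$. Since $e_j\ge\bar U_j+\bar V_j+Z_j/2$,
$$\prod_j(1+e_j)\ge\prod_j(1+\bar U_j+\bar V_j)+\frac Z2\ \ge\ \Big(1+\sum_jA_j\Big)^2+\sum_{i<j}\bar V_i\bar U_{j+1}+\frac Z2 .$$
For the second inequality, expand the product to degree two and use
$$\bar V_j+\bar U_{j+1}\ge2A_j,\qquad \bar V_j\bar U_{j+1}=A_j^2,\qquad \bar V_i\bar V_j+\bar U_{i+1}\bar U_{j+1}\ge2A_iA_j .$$
The monomials $\bar V_i\bar U_{j+1}$ with $i<j$ are left over. Finally,
$$\sum_{i<j}(V_i+Z_i)(U_{j+1}+Z_{j+1})\le\sum_{i<j}V_iU_{j+1}+2EZ,$$
and $2EZ\le Z/2$. ∎

### 4.4 Proof of Theorem 2

It suffices to show that each quiet run of an $M$-stable network has at most $e^{O(r)}$ wide layers. Apply Lemma 2 to obtain a linear sub-run. This changes no weight norms and moves the outputs by at most $6\nu P$.

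For an interval $I$ of layers in this sub-run, write $s(I)=\sum_{j\in I}s_j$. Suppose that $I$ has at least $1/\rho$ wide layers. Divide it into consecutive parts $I_1,\dots,I_4$ with nearly equal numbers of wide layers. We claim that
$$\min\{s(I_2),s(I_3)\}\le\rho^{1/3}s(I). \tag{12}$$

By (6) and averaging, there are layers $m\in I_1$ and $m'\in I_4$ with $\hat e_m,\hat e_{m'}\le C\rho\,s(I)$. We can choose them at least $n_0$ layers from the ends of their parts, because $n_0=o(1/\rho)$.

Cut at both layers, using the invariant curve started at the beginning of $I$. The first cut moves states by at most $\nu$ and places them on the curve, so the second causes no error. The run between the two new wires has total excess at most $Cs(I)$. The steps into and out of the layers of $I_2\cup I_3$ are unchanged.

Flatten this run, and pad with wires to restore the depth. By (6), the sum subtracted in Lemma 5 is at least $s(I_2)s(I_3)$. Since $s(I)\le\rho$, the total decrease in $\log P$ is at least
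$$\tfrac12s(I_2)s(I_3)-C\rho\,s(I)^2 .$$

If (12) fails, then for large $M$ this is at least $s(I_2)s(I_3)/4$, which is at least $1/(4M^2)$ by Lemma 1. The new network $\theta'$ then satisfies
$$P-P(\theta')\ge\frac{P}{8M^2},\qquad M\operatorname{dist}(\theta,\theta')\le8M\nu P=\frac{8P}{M^3}.$$
This contradicts stability, and proves (12).

Thus we can pass to a subinterval that keeps at least a fifth of the wide layers and has at most $\rho^{1/3}$ times the side mass. If the linear sub-run had $5^{\lceil3r\rceil}/\rho$ wide layers, we could do this $\lceil3r\rceil$ times. The last interval would contain a wide layer but have side mass below $\rho^r=1/M$, contradicting Lemma 1.

So the linear sub-run has at most $e^{O(r)}$ wide layers. By Lemma 2, the same is true of the quiet run. There are $e^{O(r)}$ quiet runs and set-aside layers, which completes the proof. ∎

## 5 Effect of Data on Depth

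The projections removed in Section 4.1 can really save cost. Data with many length scales force a minimizer to use them in many different layers.

**Theorem 3 (Lower Bound).** *For every sufficiently large odd $N$, there is a binary sample of $N$ points in $[0,1]$, with $\log(1/\delta)=O(N\log N)$, that has the following property. For the hinge loss, any depth $J\ge N$, any hidden widths at least two, and all sufficiently small $\lambda>0$, every global minimizer of (1) has at least $N/5$ wide layers.*

*Proof.* We work on $\mathbb R$, since mapping the inputs affinely into $[0,1]$ only changes $\lambda$ in $\Phi$. Let $N=2n+1$, $\ \mu=n^{-4}$ and $a=\mu^2$. For $1\le j\le n$, define
$$\tau_j=-(4/a)^{n-j},\qquad T_j(t)=\tau_j+[t-\tau_j]_++a[\tau_j-t]_+,\qquad x_j^\pm=\tau_j-\frac{\pm1-\tau_j}{a}.$$
Label $x_j^\pm$ by $\pm1$, and add the point $1$ with label $+1$. The points are ordered as
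$$x_1^+<x_1^-<\dots<x_n^+<x_n^-=-1<1,$$
with $x_j^--x_j^+=2/a$. All gaps are at least $2$, which gives the bound on $\delta$.

We have $\tau_{j-1}<x_j^\pm\le\tau_j$, with $\tau_0=-\infty$. So the maps before $T_j$ fix $x_j^\pm$, the map $T_j$ sends it to $\pm1$, and the later maps fix $\pm1$. Hence $T_n\circ\dots\circ T_1$ fits the labels, with depth $2n$ and cost $(1+\mu)^{2n}$.

For small $\lambda$, a minimizer therefore has $P\le(1+\mu)^{2n}$ and all margins at least $1-\mu$. Its neurons have equal in-mass and out-mass, by the rescaling argument of Lemma 1. Applying (2) to the points $\pm1$ gives $\sum s_j\le3n\mu$.

Treat the input and output as main neurons. The whole network then has the form (5), with total excess $E=O(n\mu)$, and
$$f=wt_J+\text{const},\qquad |w|=P\Big/\prod_j(1+e_j).$$
Note that $E^2=o(\mu)$ and $E^3=o(a)$.

Say that gate $j$ is *open* when $\tilde t_j$ lies in the interior of its half-line. Expand derivatives with respect to the input as sums over paths. The all-main path contributes $0$ or $1$. A path through exactly one side neuron $k$ contributes $0$ or $u_kv_k$. All other paths together contribute $O(E^3)$.

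In particular, $-O(E^2)\le t_J'\le1+O(E^2)$. The points $\pm1$ then force $1-O(\mu)\le w\le1+o(1)$, and hence
$$E\le(2+o(1))\,n\mu. \tag{13}$$

Let $R_i$ be the set of inputs whose first closed gate is $i$. By induction, the set where all gates before $i$ are open is an interval on which $\tilde t_i$ is strictly increasing. So $R_i$ is an interval. On it, each monotone side neuron of layer $i$, in the sense of Section 4.2, switches at most once, because its pre-activation has derivative of constant sign.

Let $G_i$ be the sum of $u_kv_k$ over the monotone side neurons of layer $i$ that are switched on. Non-monotone neurons contribute $O(E^3)$ in total. So on $R_i$, wherever the gates strictly between $i$ and $i'$ are open,
$$\tilde t_{i'}'=G_i+O(E^3). \tag{14}$$

For each $j$, the margins provide a point $\xi_j\in(x_j^+,x_j^-)$, not a breakpoint of any neuron, with $t_J'(\xi_j)\le-(1-o(1))a$. By the path expansion, $\xi_j$ lies in $R_i$ for some wide layer $i$, and all later gates are open at $\xi_j$. Thus $G_i(\xi_j)\le-(1-o(1))a$.

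Suppose that $\xi_j$ and $\xi_{j+1}$ lie in the same $R_i$. Let $i'>i$ be the first gate that is closed somewhere between them, or $i'=J$ if there is none. Then $\tilde t_{i'}$ is not decreasing on $[\xi_j,\xi_{j+1}]$. For $i'=J$, this follows from the labels. For $i'<J$, a decreasing function that lies in an open half-line at both endpoints would lie in it throughout.

By (14), $G_i\ge-o(a)$ somewhere in this interval. So $G_i$ rises and then falls, each time by at least $(1-o(1))a$. The neurons that switch in the interval therefore have
$$\sum_k\sqrt{|u_kv_k|}\ge(2-o(1))\mu .$$

If there are $n'$ wide layers, at least $n-n'$ consecutive pairs lie in a common $R_i$. Different pairs use different neurons. Hence
$$E\ge\sum_k(|u_k|+|v_k|)\ge(4-o(1))(n-n')\mu .$$
With (13), this gives $n'\ge(1/2-o(1))n\ge N/5$. ∎

For these samples, $\log M=O(N\log N)$, so the minimizers have $\Omega(\log M/\log\log M)$ wide layers. The proof is unaffected by repeating sample points. Hence there are also samples of size $N$ with $1/\delta\le N$ that force $\Omega(\log N/\log\log N)$ wide layers.

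## 6 Conclusion

For sufficiently wide, fully connected ReLU classifiers with unpenalized biases and margin losses, the data limit how many layers a global $\ell_1$ minimizer keeps wide. With separation $\delta$ and $M=8N^6/\delta$, the worst case lies between $\Omega(\log M/\log\log M)$ and $\exp(O(\sqrt{\log M}))$, however deep the architecture. Every other hidden layer of a non-constant minimizer is exactly a wire.

We have not closed this gap, and do not know whether a polylogarithmic upper bound holds. The bounds are asymptotic, with unoptimized constants, and give no efficient way to find a global minimizer. Convolutional networks and networks without biases are not covered.

## References

Anonymous. Deep-Trim: Revisiting L1 regularization for connection pruning of deep network. Manuscript under double-blind review.

X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32(5), 2010.

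N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018. arXiv:1712.06541.

S. Han, J. Pool, J. Tran, and W. Dally. Learning both weights and connections for efficient neural network. In *NeurIPS*, 2015.

M. Hebiri and J. Lederer. Layer sparsity in neural networks. arXiv:2006.15604, 2020.

M. Hirsch, C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.

A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. In *NeurIPS*, 2023.

A. Jacot, E. Golikov, C. Hongler, and F. Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. In *NeurIPS*, 2022. arXiv:2205.15809.

Z. Liao et al. Layer collapse can be induced by unstructured pruning. arXiv:2404.16890, 2024.

J. Nakhleh and R. D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.

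B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

G. Ongie and R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

P. Savarese, I. Evron, D. Soudry, and N. Srebro. How do infinite width bounded norm networks look in function space? In *COLT*, 2019. arXiv:1902.05040.

N. Timor, G. Vardi, and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. In *ALT*, 2023.
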